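# The Exact Worst-Case Gap of the Projected Dual for FDMA Spectrum Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**—Suppose that $N$ frequency tones are divided among $K$ users to maximize the sum-rate, where each user has a total power budget and there are no spectral masks. Hayashi and Luo showed that this frequency division multiple access (FDMA) problem is NP-hard. They proposed a dual decomposition method in which, for numerical reasons, the power on each tone is projected onto the interval between zero and the user's budget. We ask what this projection does to the duality gap. Without it, the dual optimum can be nearly $K$ times the primal optimum. With it, we show that for all $K$, $N$ and all channels, the primal optimum is at least $\rho^*$ times the dual optimum, and the gap is at most $4/e-\ln 4$ nats (less than $1/8$ bit) per user. Here $\rho^*$ is the infimum of an explicit function of three variables, and $0.95<\rho^*<0.9551$. Both constants are best possible. The proof gives a deterministic polynomial time algorithm that attains $95\%$ of the optimal FDMA sum-rate. The best previous guarantee known to us is about $63\%$. We also show that the problem has no polynomial time approximation scheme unless P = NP.

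**Index Terms**—Approximation algorithm, duality gap, FDMA, spectrum management, water-filling

## I. INTRODUCTION

When crosstalk is strong, the users of a multicarrier system do best by occupying disjoint sets of tones. Hayashi and Luo [1] gave conditions under which such an FDMA allocation maximizes the sum-rate. They also showed that finding the best one is NP-hard, even for two users. The same problem arises in an OFDMA uplink, where orthogonality is imposed by design. Complexity results for related formulations appear in [2].

The usual remedy is Lagrangian relaxation, which amounts to letting users time-share the tones [3], [4]. Its justification is asymptotic. Yu and Lui [5] argued that the duality gap becomes negligible when there are many tones. Luo and Zhang [6] bounded the normalized gap by $O(1/\sqrt N)$ when a fixed, sufficiently regular channel is discretized more and more finely, and obtained an approximation scheme for the continuous-frequency FDMA problem. These results give no uniform ratio for a finite system, in which a user may receive only one or two tones.

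A second line of work does give uniform ratios. Thekumparampil, Thangaraj and Vaze [7] proved that a user's water-filling rate is a submodular function of its tone set. Hence the greedy method (Algorithm 2 of [1]) attains half of the optimum, and Vondrák's algorithm for submodular welfare [8] attains $1-1/e\approx0.632$. Demand queries improve this constant slightly [9]. We know of no better guarantee for arbitrary $K$ and $N$.

The dual in [1] differs from the standard one in a small detail: the power that user $k$ may place on a tone is projected onto $[0,P_k]$, where $P_k$ is its budget. The constraint is redundant in the primal problem, and it was introduced to keep the iterates bounded and to help convergence. It does, however, change the dual. *How large can the duality gap be once this projection is in place?*

We answer this question exactly. For the standard dual, the ratio of the primal to the dual optimum can approach $1/K$. For the projected dual, its worst-case value is a constant $\rho^*\in(0.95,0.9551)$, and the worst-case gap per user is $4/e-\ln4$ nats. The bounds extend to weighted sum-rates. They are also constructive, so they raise the approximation guarantee from about $0.632$ to $0.95$. Finally, we show that some constant loss is unavoidable in polynomial time unless P = NP.

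Two ideas are borrowed. Truncating at the budget is known to strengthen linear relaxations in machine scheduling [10] and in budgeted allocation, where the resulting ratio is $3/4$ [11], [12]. Our rounding procedure is a form of pipage rounding [13], and its switch from preserving loads to preserving cardinalities follows [14], [15]. The new ingredient is a sharp analysis of the loss of one water-filling user. We show that the worst case always involves just two tones.

Section II describes the model. Section III analyzes a single user, and Section IV determines the worst-case gap. Section V treats approximability, Section VI gives small examples, and Section VII concludes. Longer proofs are in the appendices.

Subscripts $k\in\mathcal K=\{1,\dots,K\}$ refer to users and superscripts $n\in\mathcal N=\{1,\dots,N\}$ to tones. Logarithms are natural.

## II. PRELIMINARIES

### A. The FDMA problem and its projected dual

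User $k$ has a budget $P_k>0$, a weight $\omega_k>0$, and a normalized noise power $\sigma_k^n>0$ on tone $n$. Its rate on a tone set $\mathcal L$ is

$$v_k(\mathcal L):=\max\Big\{\sum_{n\in\mathcal L}\log\Big(1+\frac{S^n}{\sigma_k^n}\Big)\ \Big|\ S^n\ge0,\ \sum_{n\in\mathcal L}S^n\le P_k\Big\}.$$

The FDMA problem is to find

$$R_{\rm fdma}:=\max\Big\{\sum_k\omega_kv_k(\mathcal L_k)\ \Big|\ \mathcal L_1,\dots,\mathcal L_K\subseteq\mathcal N\text{ disjoint}\Big\}.\tag{1}$$

The *projected dual* has the value $R_{\rm dual}:=\min_{\lambda\ge0}d(\lambda)$, where

$$d(\lambda):=\sum_k\lambda_kP_k+\sum_n\max_k\max_{0\le S\le P_k}\Big[\omega_k\log\Big(1+\frac S{\sigma_k^n}\Big)-\lambda_kS\Big].\tag{2}$$

For unit weights, these are problem (21) and function (25) of [1]. Weak duality gives $R_{\rm fdma}\le R_{\rm dual}$.

**Proposition 2.1:** $R_{\rm dual}$ is the optimal value of

$$\begin{aligned}\text{maximize}\quad&\sum_k\omega_k\sum_nw_k^n\log(1+S_k^n/\sigma_k^n)\\ \text{subject to}\quad&w_k^n\ge0,\quad\sum_kw_k^n=1,\quad0\le S_k^n\le P_k,\quad\sum_nw_k^nS_k^n\le P_k.\end{aligned}\tag{3}$$

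*Proof:* In the variables $w_k^n$ and $z_k^n=w_k^nS_k^n$, this is the maximization of a continuous concave function over a polytope. The budget constraints hold strictly at $z=0$, so they can be dualized without a gap. Maximizing the Lagrangian over $S$ and then over $w$ gives (2). ∎

The standard dual corresponds to (3) without the constraint $S_k^n\le P_k$. To see the difference, take one tone, unit weights and budgets, and a common noise power $\sigma$. Then $R_{\rm fdma}=\log(1+1/\sigma)$, whereas $w_k=1/K$, $S_k=K$ yields $\log(1+K/\sigma)$. The ratio tends to $1/K$ as $\sigma\to\infty$.

### B. Properties of water-filling

We drop the user index when only one user is involved. Let $F(p)$ be the water-filling rate of a nonempty tone set with total power $p$, and let $\gamma(p)$ be the water level. Then $F(p)=\int_0^pdu/\gamma(u)$, and $\gamma$ has slope $1/j$ when $j$ tones are active. This motivates the following definition.

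**Definition 2.1:** A *level function* is a positive, concave, piecewise linear function on $[0,1]$ whose slopes belong to $\{1,\frac12,\frac13,\dots\}$.

The next result is due to [7]. We include a short proof.

**Proposition 2.2:** $v(\mathcal L\cup\mathcal L')+v(\mathcal L\cap\mathcal L')\le v(\mathcal L)+v(\mathcal L')$.

*Proof:* By convex duality, $v(\mathcal L)=\min_{\lambda\ge0}[\lambda P+\sum_{n\in\mathcal L}M^n(\lambda)]$, where $M^n(\lambda):=\max_{0\le S\le P}[\log(1+S/\sigma^n)-\lambda S]$ is nonincreasing. Let $\lambda,\lambda'$ be minimizers for $\mathcal L,\mathcal L'$, and assume $\lambda\le\lambda'$. Using $\lambda'$ for the union and $\lambda$ for the intersection gives the inequality. ∎

## III. THE ROUNDING LOSS OF A SINGLE USER

### A. The two-tone case

Consider a user with unit budget who owns a tone with noise $b$ and has a share $\theta\in(0,1)$ of a tone with noise $a$. In (3), it may transmit at power $1$ on the shared tone and at power $1-\theta$ on its own tone. Its rate is then

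$$V(a,b,\theta):=\theta\log\Big(1+\frac1a\Big)+\log\Big(1+\frac{1-\theta}b\Big).$$

If it instead receives the whole shared tone with probability $\theta$ and then water-fills, its expected rate is

$$Y(a,b,\theta):=(1-\theta)\log\Big(1+\frac1b\Big)+\theta\max_{0\le y\le1}\Big[\log\Big(1+\frac{1-y}a\Big)+\log\Big(1+\frac yb\Big)\Big].$$

With $a,b>0$ and $0<\theta<1$, define

$$\rho^*:=\inf\frac{Y(a,b,\theta)}{V(a,b,\theta)},\qquad\delta^*:=\sup\,[V(a,b,\theta)-Y(a,b,\theta)].\tag{4}$$

**Proposition 3.1:** We have $\delta^*=4/e-\log4=0.0852\ldots$ and $0.95<\rho^*<0.9551$.

*Proof:* See Appendix A. ∎

### B. Reduction to the two-tone case

A user may own many tones of different quality. The following comparison allows us to replace all of them by one.

**Proposition 3.2:** Let $\gamma$ be a level function and $F(p)=\int_0^pdu/\gamma(u)$. Suppose that $\gamma(x)\ge1$ for some $x\in(0,1)$, and define $b>0$ by $\log(1+x/b)=F(x)$. Then

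$$G(p):=F(p)-\log(1+p/b)$$

is convex on $[0,1]$.

*Proof:* See Appendix B. ∎

**Definition 3.1:** Shares $w^n\in[0,1]$ and powers $S^n$ of one user are *admissible* if $0\le S^n\le P$ and $\sum_nw^nS^n\le P$. The *relaxed rate* is

$$\ell(w):=\sum_nw^n\log(1+S^n/\sigma^n).$$

Tone $n$ is *shared* if $0<w^n<1$.

If at most two tones are shared, let $\mathcal L$ be the random set that contains each tone $n$ with probability $w^n$. When two tones $n,n'$ are shared, we require that it contain both with the smallest possible probability, $\max(w^n+w^{n'}-1,0)$. The *rounded rate* is $\bar v(w):=\mathbb E\,v(\mathcal L)$.

**Proposition 3.3:** If $(w,S)$ is admissible and at most two tones are shared, then

$$\bar v(w)\ge\rho^*\ell(w)\qquad\text{and}\qquad\bar v(w)\ge\ell(w)-\delta^*.$$

*Proof:* Proposition 3.2 reduces the case of one shared tone to (4). Submodularity then covers the case of two. See Appendix C. ∎

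## IV. THE WORST-CASE DUALITY GAP

We now round a solution of (3) for all users at once. Call a user *open* if it has at least three shared tones, and *closed* otherwise. The procedure keeps the powers $S$ fixed and changes only the shares. It uses a pair $(\rho,\delta)$, which is either $(\rho,0)$ with $0<\rho\le\rho^*$, or $(1,\delta^*)$. Define the potential

$$\Phi(w):=\sum_{k\text{ open}}\omega_k\big(\rho\,\ell_k(w_k)-\delta\big)+\sum_{k\text{ closed}}\omega_k\bar v_k(w_k).$$

**Algorithm 1:**

*Step 0.* Start from a feasible solution $(w,S)$ of (3).

*Step 1.* If $w$ is integral, give user $k$ the tones with $w_k^n=1$, let each user water-fill, and stop.

*Step 2.* Find a nonzero $\Delta=(\Delta_k^n)$, supported on the fractional entries of $w$, such that

- $\sum_k\Delta_k^n=0$ for each tone;
- $\sum_nS_k^n\Delta_k^n=0$ for each open user;
- $\sum_n\Delta_k^n=0$ for each user with exactly two shared tones.

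*Step 3.* The line through $w$ in direction $\Delta$ meets $[0,1]^{KN}$ in a segment. Evaluate $\Phi$ at its two endpoints, keeping the current classification of users, and move to the better one. Reclassify the users and return to Step 1.

**Proposition 4.1:** Let $R$ be the objective value of the initial solution of (3). Algorithm 1 stops within $KN$ iterations, and its output has weighted sum-rate at least $\rho R-\delta\sum_k\omega_k$.

*Proof:* We first show that $\Delta$ exists. Let $E>0$ be the number of fractional entries. A tone with a fractional entry has at least two of them, so there are at most $E/2$ nontrivial tone equations. There are also at most $E/2$ user equations, and strictly fewer unless every user has zero or two shared tones. In that exceptional case, the sum of the user equations equals the sum of the tone equations. In both cases the system has rank less than $E$.

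Each iteration makes at least one more entry integral, which bounds the number of iterations. Closed users stay closed. An open user's total power is preserved, so its shares remain admissible up to and including the moment at which it becomes closed.

With the classification held fixed, $\Phi$ is affine on the segment. Indeed, $\ell_k$ is linear. For a closed user, the law of $\mathcal L$ is affine along the segment, because the sum of the two shares is constant when there are two. Hence the move does not decrease $\Phi$. By Proposition 3.3, reclassification does not decrease it either.

The same proposition shows that initially $\Phi\ge\rho R-\delta\sum_k\omega_k$. At termination, $\Phi$ equals the weighted sum-rate of the output. ∎

We next show that the two-tone loss can be imposed on all users simultaneously.

**Proposition 4.2:** Let $a,b>0$ and $\theta=m/K$ with integers $0<m<K$. There is an instance with $K$ users, $K+m$ tones and unit weights such that

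$$R_{\rm fdma}=K\,Y(a,b,\theta),\qquad R_{\rm dual}\ge K\,V(a,b,\theta).$$

*Proof:* All budgets equal $1$. Each user has a private tone, with noise $b$ for itself and $1+b$ for everyone else. There are also $m$ common tones, with noise $a$ for all users.

In (3), give each user its private tone at power $1-\theta$ and a share $1/K$ of each common tone at power $1$. This is feasible and has value $KV$.

In (1), a user holding its private tone has water level at most $1+b$, so it gains nothing from other private tones. We may therefore return every private tone to its owner. By Proposition 2.2, a user's rate is then concave in the number of common tones it holds. It is thus optimal to give the common tones to $m$ different users, which yields $KY$. ∎

Together, these propositions give the main result.

**Theorem 4.1:** For all $K$, $N$, noise powers, budgets and weights,

$$R_{\rm fdma}\ge\rho^*R_{\rm dual}\qquad\text{and}\qquad R_{\rm dual}-R_{\rm fdma}\le\Big(\frac4e-\log4\Big)\sum_k\omega_k,$$

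where $\rho^*\in(0.95,0.9551)$ is defined by (4). Neither constant can be improved uniformly over all instances, even with unit weights.

*Proof:* Apply Proposition 4.1 to an optimal solution of (3), once with $(\rho^*,0)$ and once with $(1,\delta^*)$, and use Propositions 2.1 and 3.1. By continuity, the extrema in (4) are unchanged when $\theta$ is restricted to rational values. Proposition 4.2 therefore gives sharpness. ∎

## V. APPROXIMATING THE OPTIMAL FDMA ALLOCATION

In this section the problem data are rational, and both $K$ and $N$ are part of the input.

**Theorem 5.1:** Fix $\rho_0<\rho^*$ and $\delta_0>\delta^*$. There is a deterministic polynomial time algorithm that finds an FDMA allocation with weighted sum-rate at least

$$\max\Big\{\rho_0R_{\rm dual},\ R_{\rm dual}-\delta_0\sum_k\omega_k\Big\}.$$

In particular, with unit weights, one can attain $95\%$ of the optimal sum-rate while losing at most $K/8$ bits in total.

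*Proof:* In the variables $(w,z)$, the objective of (3) is concave. It is also Lipschitz on the feasible polytope, because $z_k^n\le P_kw_k^n$. The ellipsoid method [16] therefore finds a rational feasible solution within $\varepsilon$ of the optimum, in time polynomial in the input length and $\log(1/\varepsilon)$.

Run Algorithm 1 with $(\rho,0)$, for a fixed positive rational $\rho\in(\rho_0,\rho^*)$, and again with $(1,\delta^*)$. Keep the better output. The value of $\delta$ does not affect the comparisons in Step 3.

Each $\Delta$ can be chosen as an integer vector of polynomial length, since its equations involve only the fixed powers $S$. One iteration multiplies a common denominator of $w$ by the absolute value of an entry of $\Delta$. All numbers thus keep polynomial length.

Evaluating the logarithms to polynomially many digits makes the total loss from inexact comparisons at most $\varepsilon$. Finally, $R_{\rm dual}\ge\omega_1\log(1+P_1/\sigma_1^1)$. Hence an $\varepsilon$ of polynomial length is absorbed by the margins $\rho-\rho_0$ and $\delta_0-\delta^*$. The last assertion follows from $\delta^*<\frac18\log2$. ∎

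Whenever the sum-rate problem with crosstalk has an FDMA optimum, for instance under Theorem 3.1 or 3.3 of [1], the same guarantees apply to that problem.

The NP-hardness proof in [1] uses equipartition and does not exclude an approximation scheme. The next result does.

**Theorem 5.2:** There is a constant $\varepsilon_0>0$ such that, unless P = NP, no polynomial time algorithm always finds an FDMA allocation of value at least $(1-\varepsilon_0)R_{\rm fdma}$. This holds even with unit weights.

*Proof:* We construct a user for whom one good tone is best replaced by three poorer ones, while fewer than three bring no gain. This encodes the independent set problem in cubic graphs. See Appendix D. ∎

## VI. NUMERICAL EXAMPLES

Very small systems already come close to the bounds. The table evaluates the instances of Proposition 4.2 with $a=0.3$ and $b=1$. The last column is an upper bound on $R_{\rm fdma}/R_{\rm dual}$, up to rounding.

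| $K$ | $N$ | $\theta$ | $Y$ | $V$ | $Y/V$ |
|---|---|---|---|---|---|
| 2 | 3 | 1/2 | 1.08832 | 1.13863 | 0.95581 |
| 7 | 10 | 3/7 | 1.03187 | 1.08042 | 0.95507 |

For $K=2$, $N=3$, $b=1/2$ and $a\to0$, the difference $V-Y$ tends to $\log2-\frac32\log\frac32=0.0849\ldots$, compared with $\delta^*=0.0852\ldots$.

## VII. CONCLUDING REMARKS

The projection in the dual method of [1] turns a bound that can be wrong by a factor of nearly $K$ into one that is always achievable to within $5\%$. No assumption on the number of tones or on the regularity of the channel is needed.

The absence of spectral masks is essential. Take two users with budget $2$. Give each a private tone with mask $1$, unusable by the other, and add one common tone with mask $2$. Let the noise powers be equal and tend to infinity, so that rate becomes proportional to power. The relaxation spends four units of power and FDMA only three, which reproduces the ratio $3/4$ of budgeted allocation.

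Two questions remain. Theorem 4.1 is sharp for the projected dual, but a stronger relaxation might give a better algorithm. Our results place the approximation threshold only between $\rho^*$ and $1-\varepsilon_0$. Also, Algorithm 1 is centralized, and we do not know whether a carrier sensing protocol like that of [1] can attain the same ratio.

## APPENDIX A
## PROOF OF PROPOSITION 3.1

Write $x=1-\theta$.

*The additive constant.* For $0\le y<1$ we have

$$\log(1+1/a)-\log(1+(1-y)/a)\le-\log(1-y).$$

Therefore

$$V-Y\le\log(b+x)-x\log(b+1)-\theta\log[(1-y)(b+y)].\tag{5}$$

If $b\le1$, take $y=(1-b)/2$ and put $\beta=1+b$. The right side of (5) becomes

$$\log(\beta-\theta)-(1+\theta)\log\beta+\theta\log4.$$

Over $\beta>\theta$, this is largest at $\beta=1+\theta$, where it equals $\theta\log4-(1+\theta)\log(1+\theta)$. That expression is largest at $1+\theta=4/e$, with value $4/e-\log4$.

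If $b>1$, take $y=0$. The right side of (5) is $\log(1+x/b)-x\log(1+1/b)$, which is nonincreasing in $b$. It is thus bounded by its value at $b=1$, treated above.

Finally, let $b=\theta=4/e-1$ and $a\to0$. The maximizing $y$ in $Y$ is $(1+a-b)/2$, and all the bounds become tight. Hence $\delta^*=4/e-\log4$.

*The ratio.* The second row of the table in Section VI gives $\rho^*<0.9551$.

For the lower bound, put $\varepsilon=0.05$, $\rho=1-\varepsilon$, $A=\log(1+1/a)$ and $B=\log(1+1/b)$. Let $H$ be the binary entropy function in nats. For $t,y\in(0,1)$, concavity of the logarithm gives

$$\begin{aligned}\log\big(y+(1-y)e^A\big)&\ge\rho A+H(\varepsilon)+\varepsilon\log y+\rho\log(1-y),\\ \log\big(1-y+ye^B\big)&\ge tB+H(t)+t\log y+(1-t)\log(1-y).\end{aligned}$$

The left sides are the two terms inside the maximum in $Y$. Taking $y=(t+\varepsilon)/2$ shows that this maximum is at least $\rho A+L_t(B)$, where

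$$L_t(B):=tB-J(t),\qquad J(t):=2H\Big(\frac{t+\varepsilon}2\Big)-H(t)-H(\varepsilon).$$

Consequently, for every $t\in(0,1)$,

$$Y-\rho V\ge\Psi_t(B):=xB+\theta L_t(B)-\rho\log(\theta+xe^B).\tag{6}$$

Each $\Psi_t$ is concave in $B$. We use the five values

$$(t_0,\dots,t_4)=(\varepsilon,\ 0.15,\ 0.35,\ 0.65,\ \rho).$$

Here $J(t_0)=0$, and the other values of $J$ are $0.02894$, $0.15484$, $0.44893$ and $0.98926$ to five decimals. Define $B_i$ and $\mu_i$ by the table below, and let

$$\tau_i:=\frac{B_i-\mu_i}{\rho(e^{B_i}-1)},\qquad c_i:=\rho(\tau_i-1-\log\tau_i).$$

| $i$ | $e^{B_i}$ | $\mu_i$ | $L_{t_{i-1}}(B_i)$ | $L_{t_i}(B_i)$ | $\tau_i$ | $c_i$ |
|---|---|---|---|---|---|---|
| 1 | 4/3 | 0.014 | 0.0144 | 0.0142 | 0.8643 | 0.0096 |
| 2 | 15/8 | 0.065 | 0.0653 | 0.0652 | 0.6780 | 0.0633 |
| 3 | 8/3 | 0.188 | 0.1884 | 0.1886 | 0.5007 | 0.1828 |
| 4 | 6 | 0.712 | 0.7157 | 0.7129 | 0.2273 | 0.6733 |

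The last four columns are accurate to within $10^{-4}$. In every row,

$$c_i<\mu_i<\min\{L_{t_{i-1}}(B_i),\,L_{t_i}(B_i)\}.\tag{7}$$

Apply $\log u\le\tau_iu-1-\log\tau_i$ with $u=1+x(e^{B_i}-1)$. This gives

$$\rho\log(\theta+xe^{B_i})\le c_i+x(B_i-\mu_i)<xB_i+\theta\mu_i.$$

By (7), both $\Psi_{t_{i-1}}(B_i)$ and $\Psi_{t_i}(B_i)$ are positive, for every $\theta$.

Set $B_0=0$ and note that $\Psi_{t_0}(0)=0$. Concavity gives $\Psi_{t_i}\ge0$ on $[B_i,B_{i+1}]$ for $i=0,\dots,3$. Moreover, $\Psi_{t_4}'\ge x+\theta\rho-\rho\ge0$, so $\Psi_{t_4}\ge0$ on $[B_4,\infty)$. Thus (6) yields $Y\ge\rho V$ everywhere.

The finitely many inequalities (7) are strict and do not involve $a$, $b$ or $\theta$. They therefore persist for a slightly smaller $\varepsilon$, which proves $\rho^*>0.95$.

## APPENDIX B
## PROOF OF PROPOSITION 3.2

The function $G$ is continuously differentiable and piecewise smooth. Fix $p\in(0,1)$ at which $\gamma$ is differentiable, with slope $1/j$. Then

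$$G''(p)=\frac1{(b+p)^2}-\frac1{j\gamma(p)^2}.$$

It suffices to prove $b+p\le\sqrt j\,\gamma(p)$.

Put $r=\min(p,x)$. We have

$$\gamma(r)\ge p.\tag{8}$$

If $p\ge x$, this follows from $\gamma(x)\ge1$. If $p<x$, then $\gamma(p)\ge\gamma(x)-(x-p)\ge p$, because all slopes are at most $1$. In particular, $z:=r/\gamma(r)\in(0,1]$.

The function $e^F$ is convex, since it is continuously differentiable and its second derivative is $e^F(1-\gamma')/\gamma^2\ge0$ away from the breakpoints. It agrees with $u\mapsto1+u/b$ at $0$ and at $x$. Hence $e^{F(r)}\le1+r/b$, or equivalently

$$b+r\le\frac r{1-e^{-F(r)}}.\tag{9}$$

By concavity, all slopes of $\gamma$ on $[0,p]$ are at least $1/j$. Thus $\gamma(u)\le\gamma(r)-(r-u)/j$ for $u\le r$. Integrating the reciprocal gives

$$e^{-F(r)}\le\Big(1-\frac zj\Big)^j\le1-z+\frac{j-1}{2j}z^2.$$

Let $\kappa=(j-1)/(j+1)$. Substitution into (9) yields

$$b+r\le\frac{\gamma(r)}{1-\frac{j-1}{2j}z}\le\gamma(r)(1+\kappa z)=\gamma(r)+\kappa r.$$

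The second inequality holds because $(1-\frac{j-1}{2j}z)^{-1}$ is convex in $z$ and equals $1+\kappa z$ at $z=0$ and $z=1$.

Since $(1+\kappa)/j=1-\kappa$, we obtain

$$\begin{aligned}b+p&\le\gamma(r)+\kappa r+(p-r)\\&=(1+\kappa)\Big[\gamma(r)+\frac{p-r}j\Big]-\kappa\,[\gamma(r)-p]\\&\le(1+\kappa)\gamma(p),\end{aligned}$$

where the last step uses (8) and the bound on the slopes. Finally, $1+\kappa=2j/(j+1)\le\sqrt j$.

## APPENDIX C
## PROOF OF PROPOSITION 3.3

By rescaling, assume $P=1$. Let $\mathcal A=\{n\mid w^n=1\}$. If no tone is shared, then $\bar v(w)=v(\mathcal A)\ge\ell(w)$.

*One shared tone.* Let its share be $\theta$ and its noise $\sigma$, and put $x=1-\theta$. If $\mathcal A$ is empty, the constraint $S^n\le1$ gives $\ell(w)\le\theta\log(1+1/\sigma)=\bar v(w)$.

Otherwise, let $F_0$ and $\gamma_0$ be the water-filling rate and water level of $\mathcal A$. Admissibility implies

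$$\ell(w)\le\max_{0\le s\le1}\big[\theta\log(1+s/\sigma)+F_0(1-\theta s)\big].\tag{10}$$

Let $s$ attain this maximum. If $s=0$, then $\ell(w)\le F_0(1)\le\bar v(w)$. If $s>0$, the derivative at $s$ is nonnegative, so

$$\gamma_0(1-\theta s)\ge\sigma+s>s.\tag{11}$$

We reserve power $1-s$ for $\mathcal A$ and rescale the remainder. Define

$$c:=F_0(1-s),\qquad a:=\frac\sigma s,\qquad\gamma(p):=\frac{\gamma_0(1-s+sp)}s,\qquad F(p):=F_0(1-s+sp)-c.$$

Then $\gamma$ is a level function and $F(p)=\int_0^pdu/\gamma(u)$. Since $1-\theta s=1-s+sx$, inequality (11) gives $\gamma(x)>1$. Let $b$ and $G$ be as in Proposition 3.2. Now (10) reads

$$\ell(w)\le c+\theta\log(1+1/a)+F(x)=c+V(a,b,\theta).\tag{12}$$

Let $y$ attain the maximum in $Y(a,b,\theta)$. When the user receives the shared tone, it may place power $s(1-y)$ on that tone and the rest on $\mathcal A$. Hence

$$\begin{aligned}\bar v(w)&\ge c+xF(1)+\theta\Big[\log\Big(1+\frac{1-y}a\Big)+F(y)\Big]\\&=c+Y(a,b,\theta)+xG(1)+\theta G(y).\end{aligned}$$

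The function $G$ is convex and $G(0)=G(x)=0$, so $G\ge0$ on $[x,1]$. Therefore

$$xG(1)+\theta G(y)\ge G(x+\theta y)\ge0.$$

We conclude that $\bar v(w)\ge c+Y(a,b,\theta)$. Since $c\ge0$, comparison with (12) and (4) proves both inequalities.

*Two shared tones.* Call them $1$ and $2$. Choose $(\Delta^1,\Delta^2)\ne0$ with $S^1\Delta^1+S^2\Delta^2=0$. Move $(w^1,w^2)$ along this line in both directions until it reaches the boundary of $[0,1]^2$. This expresses $w$ as a convex combination of two admissible vectors, each with at most one shared tone.

Mix their random sets with the same coefficients. The resulting set $\mathcal L'$ has marginals $w$. By the preceding cases and the linearity of $\ell$, the expectation $\mathbb E\,v(\mathcal L')$ satisfies both desired inequalities.

For any random set with marginals $w$, the expected rate is an affine function of the probability that it contains both tones. The coefficient of that probability is

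$$v(\mathcal A\cup\{1,2\})-v(\mathcal A\cup\{1\})-v(\mathcal A\cup\{2\})+v(\mathcal A),$$

which is nonpositive by Proposition 2.2. Definition 3.1 minimizes this probability, so $\bar v(w)\ge\mathbb E\,v(\mathcal L')$.

## APPENDIX D
## PROOF OF THEOREM 5.2

We use the following result [17]: there is a constant $c>0$ such that, unless P = NP, no polynomial time algorithm finds, in every cubic graph, an independent set of at least $1-c$ times the maximum size.

Take a cubic graph with $\nu$ vertices and independence number $\alpha\ge\nu/4$. Create one tone for each vertex and one for each edge. There are two kinds of users.

- Each vertex has a *vertex user* with budget $3$. Its noise is $1$ on its own vertex tone and $3$ on the three incident edge tones.
- Each tone has a *reserve user* with budget $1$. Its noise on that tone is $48$ for an edge tone and $1296/1105$ for a vertex tone.

For the moment, let all other noise powers be infinite. A reserve user obtains the rate $\pi_e=\log(49/48)$ from its edge tone, or $\pi_v=2\log(49/36)$ from its vertex tone. We call these rates the prices of the tones.

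Any tone that is not held by a vertex user able to use it may be given to its reserve user without loss. The sum-rate then equals the sum of all prices plus the total *surplus* of the vertex users, where surplus means rate minus the prices of the tones held. For a vertex user holding $j$ edge tones, water-filling gives the following values.

| $j$ | $e^{\text{rate}}$ without vertex tone | surplus | $e^{\text{rate}}$ with vertex tone | surplus |
|---|---|---|---|---|
| 0 | 1 | 0 | 4 | $s_0$ |
| 1 | 2 | 0.6725… | 49/12 | $s_0$ |
| 2 | 9/4 | $s_0$ | 1000/243 | 0.7568… |
| 3 | 64/27 | $s_0+\eta$ | 28561/6912 | 0.7403… |

Here $s_0=2\log(72/49)=0.7696\ldots$ and $\eta=2\log(64/63)=0.0314\ldots$.

A surplus above $s_0$ requires all three edge tones. The users holding all three correspond to an independent set $I$. The sum-rate is therefore at most $C\nu+\eta|I|$, where

$$C=\pi_v+\tfrac32\pi_e+s_0=\log4+\tfrac32\log\tfrac{49}{48}<1.42.$$

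Conversely, take any independent set $I$. Give its users their edge tones, give the other vertex users their vertex tones, and give the remaining tones to their reserve users. This attains the bound. Hence

$$R_{\rm fdma}=C\nu+\eta\alpha\le1.5\,\nu\le6\alpha.$$

Now replace the infinite noise powers by $\nu^2$. The total budget is less than $6\nu$, so the value of any allocation increases by less than $6/\nu$. An allocation within a factor $1-\varepsilon_0$ of the optimum thus yields an independent set with

$$|I|\ge\alpha-\frac{6\varepsilon_0\alpha+6/\nu}\eta\ge(1-200\varepsilon_0)\alpha-\frac{200}\nu.$$

For $\varepsilon_0=c/400$ and large $\nu$, this is at least $(1-c)\alpha$. Graphs of bounded size can be solved directly, and the theorem follows.
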